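# The hardness of k-means clustering on almost uniform and almost Gaussian data in every dimension d ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a dimension $d\ge2$ and constants $\eta,\epsilon>0$. We prove that approximating k-means within a factor $1+k^{-\epsilon}$ is NP-hard when the input is a full cubic grid with all weights in $[1-\eta,1+\eta]$. We also prove average-case hardness for a single source. Take any samplable distribution that has a finite moment of order above two and a positive continuous density on some open set, such as a Gaussian. Within a factor $1\pm\eta$ of it there is one fixed distribution on whose samples, of sufficiently large polynomial size, no polynomial-time algorithm reaches this approximation factor, unless NEXP = REXP. The proofs do not require knowing the shape of optimal quantizers.

## 1 Introduction

An instance of k-means is an integer $k$ and a finite measure $P$ on $\mathbb R^d$, usually a weighted point set. One looks for a set $X$ of $k$ centers minimizing $\mathrm{cost}_P(X)=\int F_X\,dP$, where $F_X(y)=\min_{x\in X}|y-x|^2$. On the line, dynamic programming solves the problem. In the plane it is NP-hard, as shown by Vattani [17] and by Mahajan, Nimbhorkar and Varadarajan [14]. Recent work gives W[1]-hardness for $d\ge3$ [3] and conditional lower bounds for approximation schemes [6].

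The instances of [17] consist of points of very different weights surrounded by empty space. One might hope that the hardness disappears for data drawn from a reasonable distribution. This happens for the running time of Lloyd's heuristic, which is exponential in the worst case [18] and polynomial after random perturbation [1]. We show that for the global optimum, hard distributions lie arbitrarily close to every reasonable one. We know of no published result of this kind.

**Definition 1.** *A distribution $P$ on $\mathbb R^d$ is* samplable *if the dyadic cube of side $2^{-b}$ containing a random point can be generated, up to total variation $2^{-b}$, in time $2^{O(b)}$. It is* admissible *if it is samplable, has a finite moment of some order greater than 2, and has a positive continuous density on some open set. An* $\eta$-perturbation *of $P$ is a distribution $P'$ with $(1-\eta)P\le P'\le(1+\eta)P$.*

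*An algorithm* $(\epsilon,a)$-solves *$P'$ if it does the following for every $k$. Given $k$ and $n=k^a$ independent points from $P'$, rounded to a dyadic mesh of about $1/n$, it returns with probability at least $2/3$ a $(1+k^{-\epsilon})$-approximate k-means solution for these points.*

We prove two theorems.

**Theorem 2.** *Fix $d\ge2$ and $\eta,\epsilon>0$. It is NP-hard to approximate k-means within a factor $1+k^{-\epsilon}$ on the point sets $\{1,\dots,M\}^d$ with weights in $[1-\eta,1+\eta]$.*

**Theorem 3.** *Fix $d\ge2$, $\eta,\epsilon>0$, an admissible $P$, and a sufficiently large integer $a$.*

*(a) No randomized polynomial-time algorithm $(\epsilon,a)$-solves all $\eta$-perturbations of $P$, unless NP = RP.*

*(b) There is a single samplable $\eta$-perturbation $P^*$ of $P$ that no randomized polynomial-time algorithm $(\epsilon,a)$-solves, unless NEXP = REXP.*

Here REXP is randomized exponential time with one-sided error. In (b) the source depends on neither $n$ nor $k$, so the input is just $k$ and a random sample. The factor $1+k^{-\epsilon}$ cannot be replaced by a constant, since approximation schemes exist in fixed dimension (see [6]). We make no claim about $\eta=0$.

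To hide an instance in an almost uniform density, one would like to know the optimal centers for the uniform density. In the plane the honeycomb is asymptotically optimal [7]. For $d\ge3$ their structure is the subject of Gersho's conjecture [10]; see [2] for recent work. We therefore start from an unknown optimal configuration and study its small vibrations. The main step, Lemma 9, uses optimality to show that a small change of density creates two inseparable vibrations of zero energy. From these we build two-state gadgets with interactions of either sign. We then encode the following NP-complete problem [9] as an Ising model with fields, in the manner of Barahona [4].

**Definition 4** (Planar Independent Set). *Given a planar graph with $m$ vertices and maximum degree 3, and an integer $m_0$, are there $m_0$ pairwise nonadjacent vertices?*

To pass between densities and point sets we use a standard consequence of the triangle inequality. For probability measures $P,P'$ at quadratic Wasserstein distance $W_2(P,P')$,

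$$\left|\sqrt{\mathrm{cost}_P(X)}-\sqrt{\mathrm{cost}_{P'}(X)}\right|\le W_2(P,P').\tag{1}$$

## 2 Reduction

We may assume that $\eta\le1/2$, that $\epsilon\le1$, and that $m$ is large. Let $\beta$ be $\eta$ times a small constant depending on $d$. In Sections 2.1 and 2.2 the positive constants $c,C$ depend only on $d$. Later constants, and all constants in $O(\cdot)$, may depend on everything fixed so far, but never on the graph.

### 2.1 The background

All densities below take values in $[1/2,2]$. Instead of fixing the number of centers, we charge a price $\mu\in[1,2]$ for each. Cost plus total price is called *energy*.

Choose $R$ so large that adding a center at distance more than $R$ from all others saves more than 2. Choose $r$ so small that, when no such hole exists, deleting one of two centers closer than $r$ costs less than 1. Both depend only on $d$. A set is *regular* if its points are at least $r$ apart and every point of space is within $R$ of it. These two operations make a set regular without raising its energy.

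Let $\ell$ be a large integer and $\Gamma=\ell\mathbb Z^d$. Let $A$ be a $\Gamma$-periodic set of minimum energy per period, for density 1 and price 1. It is regular, and each $a\in A$ is the centroid of its Voronoi cell $V_a$. The energy is semialgebraic over $\mathbb Q$, so we may take the coordinates to be algebraic.

A *modification* is a set $X$ differing from $A$ in finitely many points. Its relative energy for a density $\rho$ is

$$E_\rho(X)=\int\rho\,(F_X-F_A)+\mu\,(|X\setminus A|-|A\setminus X|).$$

If $X$ is regular, pair $a\in A$ with $x\in X$ whenever $|x-a|\le r/3$. Then $X$ arises from $A$ by *changes* of three kinds: moving $a$ to its partner $x$, deleting an unpaired $a$, and inserting an unpaired $x$. A move is located at $a$ and has weight $|x-a|^2$. The other changes have weight 1. Let $\mathrm{dev}(X)$ be the total weight.

A *wall* is the $10R$-neighborhood of a union of hyperplanes or of boundaries of cubes. To *cut* $X$ along a wall, discard the changes in the wall and group the others by the component of the complement containing them. Each group, applied alone to $A$, gives a *piece* $X_i$.

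**Lemma 5.** *Suppose every $a\in A$ in the wall is the $\rho$-centroid of $V_a$. Then $\sum_iE_\rho(X_i)-E_\rho(X)$ is at most $C$ times the weight of the changes within distance $C$ of the wall.*

*Proof.* Let $Y$ arise from $A$ by applying some of the groups. We first check that every point is within $5R$ of $Y$. Go to a nearest point of $A$. If it was deleted, go on to a nearest point of $X$. If neither that point nor a partner of it lies in $Y$, we have met the wall, and an unchanged point of $A$ lies within $2R$.

Hence different groups affect $F$ on disjoint sets, and $\sum_iE_\rho(X_i)$ is the energy of $X$ with the changes in the wall undone. Undo the deletions first, then the moves, then the insertions. Each step costs at most $C$, which is enough whenever a change of weight 1 lies nearby.

Otherwise we are moving $x$ back to $a$, and all nearby changes are moves, the longest of length $\delta$. The current cell $V$ of $x$ differs from $V_a$ by volume at most $C\delta$. Keeping the partition fixed, the step costs at most $2\langle x-a,\int_V\rho(y)(y-a)\,dy\rangle\le C\delta^2$. Each change is charged a bounded number of times. □

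Put $\kappa=\ell^{-1/2}$, and assume $\kappa\le\beta$. Let $\rho_0$ equal $1+\kappa$ on the balls of radius $r/12$ around the points of $A$, and 1 elsewhere. Let $\omega$ be the volume of such a ball. From now on the price is $\mu=1+\kappa\omega r^2/36$.

**Lemma 6.** *If $\ell$ is large, every regular modification satisfies $E_{\rho_0}(X)\ge c\kappa\,\mathrm{dev}(X)$.*

*Proof.* First use density 1 and price 1. As in the shifting technique [13], cut along a randomly translated grid of hyperplanes with spacing $\ell$. Each piece can be repeated periodically, so its energy is nonnegative by the choice of $A$. By Lemma 5, the relative energy of $X$ is at least $-C\,\mathrm{dev}(X)/\ell$.

Now add the balls and raise the price. A move adds exactly $\kappa\omega|x-a|^2$. An insertion adds $\kappa\omega r^2/36$. A deletion adds at least $\kappa\omega r^2(\frac1{16}-\frac1{144}-\frac1{36})=\kappa\omega r^2/36$. Since $\kappa\ell\to\infty$, the lemma follows. □

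Next we describe small displacements $v=(v_a)_{a\in A}$. Each Voronoi facet $f$ separates two cells $V_a,V_b$, whose order we fix periodically. A point $x\in f$ is always considered together with its facet. Let $d\nu$ be surface measure on $f$ divided by $|a-b|$, and let $R_f$ be the linear reflection reversing $b-a$. Define

$$s_x(v)=\langle x-a,v_a\rangle-\langle x-b,v_b\rangle=\langle x-a,\;v_a-R_fv_b\rangle,$$

$$H(v)=\sum_a|V_a||v_a|^2-\int s_x(v)^2\,d\nu,\qquad Q_0(v)=H(v)+\kappa\omega\|v\|^2 .$$

The form $H$ is the classical second variation of the k-means cost [15]. The divergence theorem gives $\int_{\partial V_a}\langle n,u\rangle(x-a)=|V_a|u$, where $n$ is the outer normal. So the matrix of $H$ annihilates constant displacements. For a vector $u$ and a finitely supported scalar function $\chi$, it follows that

$$H(\chi u)\le C|u|^2\sum_{a,b\text{ adjacent}}(\chi(a)-\chi(b))^2.\tag{2}$$

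This holds for any regular set in place of $A$.

**Lemma 7.** *(a) For small $v$, $E_{\rho_0}(A+v)=Q_0(v)+O(\sum|v_a|^3)$. In particular $Q_0(v)\ge c\kappa\|v\|^2$.*

*(b) Let $U$ be a finite union of facets and let $\delta$ be small. For $x\in U$ let $\psi_x$ be supported in $[-\delta,\delta]$ and have a 1-Lipschitz derivative. Let $\varphi$ be the sum, over the facets of $U$, of the function with value $-\psi_x''(t)/2$ at the point $x+t(b-a)/|b-a|^2$. Then $|\varphi|\le C\sup|\psi''|$, and $\int\varphi\,(F_X-F_A)=O(\nu(U)\delta^2)$ for every regular $X$. If $X=A+v$ with all $|v_a|\le\delta$, then*

$$\int\varphi\,(F_X-F_A)=\int_U\big(\psi_x(s_x(v))-\psi_x(0)\big)\,d\nu+O(\nu(U)\delta^3).$$

*Proof.* In the coordinates $(x,t)$ the volume element is $d\nu\,dt$. For local displacements of size $\delta$ and $|t|=O(\delta)$, the squared distance to $a+v_a$ minus that to $b+v_b$ is $2t-2s_x(v)+O(\delta^2)$. Its slope in $t$ is $2+O(\delta)$. A third center matters only for $x$ within $O(\delta)$ of the boundary of $f$, and these $x$ contribute $O(\delta^3)$ in both parts.

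For (a), moving the centers while keeping the old cells costs $\sum(|V_a|+\kappa\omega)|v_a|^2$. Reassigning the points then saves $\int s_x(v)^2d\nu$, up to the stated error. The lower bound on $Q_0$ follows from Lemma 6.

For (b), only boundedly many facets pass near any point, which bounds $\varphi$. For fixed $x$, the function $F_X-t^2/|b-a|^2$ is concave and piecewise linear in $t$. Integrate by parts twice. Up to a term independent of $X$, the integral over $t$ equals half the sum, over the kinks, of $\psi_x$ times the drop in slope. The total drop is bounded when $X$ is regular. For $A+v$ there is one kink, at $s_x(v)+O(\delta^2)$, with drop $2+O(\delta)$. □

Thus a small change of density can add any function of $s_x(v)$ with small second derivative.

### 2.2 Vibrations of zero energy

Let $\vartheta$ be $\Gamma$-periodic and a polynomial of degree at most 2 on each facet, with $0<\vartheta<\kappa$. Put

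$$Q(v)=Q_0(v)+\int(2\beta+\vartheta)\,s_x(v)^2\,d\nu,\qquad G(x,x')=\langle s_x,Q^{-1}s_{x'}\rangle .$$

The form $Q$ is bounded, uniformly positive definite and of finite range. By the Neumann series, $G$ decays exponentially in $|x-x'|$. We view $G$ as an operator on $L^2(\nu)$. Its values are *fields*, meaning functions that are affine on each facet.

The points $x-a$, for $x\in f$, fill an open part of a hyperplane that misses the origin. So as $\theta$ ranges over polynomials of degree at most 2, $\int_f\theta\,s_x(v)^2d\nu$ ranges over all quadratic forms in $v_a-R_fv_b$.

Let $e_1,e_2$ be the first two standard generators of $\Gamma$.

**Lemma 8.** *For large $\ell$, $\vartheta$ can be chosen so that $G$ has rank $d$ on $f\times(f+je)$ for every facet $f$, every $e\in\{e_1,e_2\}$ and every $j\ge1$.*

*Proof.* Drop the bounds on $\vartheta$. Each of these countably many determinants is analytic on the open convex set of $\vartheta$ for which $Q$ is uniformly positive definite. It suffices to make each one nonzero somewhere in that set.

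Let $f$ separate $V_a$ and $V_b$. A generic line parallel to $e$ through $V_a$ crosses a sequence of cells that forms an $e$-periodic simple path. Its other $\Gamma$-translates are far from it. Choose $\vartheta$ so that

$$Q(v)=\sum_p(|V_p|+\kappa\omega)|v_p|^2+\delta\sum|v_p-R_{pp'}v_{p'}|^2,$$

where the second sum is over consecutive cells $p,p'$ on these paths and $R_{pp'}$ is the reflection of their facet.

Between two cells at distance $n$ on a path, the block of $Q^{-1}$ is a positive multiple of $\delta^n$ times an orthogonal matrix, plus $O(\delta^{n+1})$. Between cells not joined by a path it is zero. Exactly one pair in $\{a,b\}\times\{a+je,b+je\}$ is closest along the path. For small $\delta$ this pair dominates, and the rank is $d$. □

The next lemma uses the optimality of $A$ to rule out a background, like the cubic lattice, whose vibrations split into independent scalar ones.

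**Lemma 9.** *If $\ell$ is large in terms of $d$ and $\beta$, the following holds for every $\vartheta$ as above. There are a finite union of facets $B$ and a function $w:B\to[\beta/2,7\beta/2]$, continuous on each facet, such that*

*(a) the operator $T=1/w-G$ on $L^2(B,\nu)$ is positive semidefinite, and its kernel $Z$ has dimension 2;*

*(b) $\int|\zeta\zeta'|\,d\nu>0$ for all nonzero $\zeta,\zeta'\in Z$.*

*Proof.* The operator $T$ is positive semidefinite exactly when the form $Q-\int_Bw\,s_x^2\,d\nu$ is. The map $v\mapsto w\,s_x(v)$ identifies their kernels. So it suffices to make this form positive semidefinite with a two-dimensional kernel on which three functionals $s_x$, $x\in B$, are pairwise independent. Indeed, a nonzero kernel vector annihilates at most one of the three, so (b) follows by continuity in $x$.

*Step 1: a convex program.* Fix a positive definite matrix $\Sigma=\sum_{i=1}^du_iu_i^{\mathsf T}$. Let $\chi$ be a $(1/\ell)$-Lipschitz cutoff, equal to 1 on the ball of radius $\ell$ and to 0 outside the ball of radius $2\ell$. Let $B$ consist of the facets of the cells centered in the larger ball. Put $Q_B=Q-2\beta\int_Bs_x^2\,d\nu$, so that $Q_B\ge Q_0$.

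For a positive semidefinite operator $Y$ of finite trace on displacements, write $Y(x)=\langle s_x,Ys_x\rangle$. Let $Y_0=\sum_i(\chi u_i)\otimes(\chi u_i)$. Choose $Y$ to minimize

$$\operatorname{tr}(Q_BY)+\beta\int_B|Y(x)-Y_0(x)|\,d\nu .$$

Eliminating the coordinates that do not touch $B$ turns this into a coercive convex problem of finite dimension. Its optimality condition gives a function $\theta$ with $|\theta|\le\beta$ such that $Q_B+\int_B\theta s_x^2\,d\nu$ is positive semidefinite and its kernel $W$ contains the range of $Y$. Comparing with $Y_0$ and using (2),

$$\beta\int_B|Y(x)-Y_0(x)|\,d\nu\le\operatorname{tr}(Q_BY_0)\le C\kappa\ell^d\operatorname{tr}\Sigma.\tag{3}$$

Since $Q_B$ is positive definite, the functionals $s_x$, $x\in B$, span the dual of $W$.

*Step 2: a dichotomy.* Suppose that, on $W$, some $p\ge3$ of these functionals form a minimal linearly dependent set. Extend the first $p-1$ of them to a basis of the dual, using further functionals $s_x$. Add to the form a tiny multiple of the square of each basis element except the first two. This is a tiny change of $\theta$. The kernel becomes a plane, on which the first, second and $p$-th functionals are pairwise independent.

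Only the moments of $\theta$ up to degree 2 matter. We may therefore smooth $\theta$ on each facet and restore its moments with a small polynomial. Then $w=2\beta-\theta$ proves the lemma.

Suppose instead that there is no such set. Choose one representative from each proportionality class of nonzero functionals on $W$. These representatives are linearly independent, so we can prescribe their values. Hence there is a single $v\in W$ with

$$s_x(v)^2=Y(x)\quad\text{for all }x\in B.\tag{4}$$

We show that, for large $\ell$, this cannot happen for every $\Sigma$.

*Step 3: a limit.* Assume that it does, for a sequence $\ell\to\infty$. Let $\Sigma_1,\Sigma_2,\dots$ be dense among positive definite matrices. Well inside the smaller ball, $Y_0(x)=\langle b-a,\Sigma(b-a)\rangle$. Add the inequalities (3) with weights $2^{-i}/\operatorname{tr}\Sigma_i$. By averaging, there is a ball of radius $\kappa^{-1/(2d)}$ in that region on which the summed error tends to zero. Translate its center to the origin.

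Along a subsequence, the translated sets converge locally to a regular set $A_\infty$. The vectors in (4) are locally bounded, because the kernel equation expresses $(|V_a|+\kappa\omega)v_a$ as an integral over $\partial V_a$ of $s_x(v)$ with bounded coefficients. A diagonal subsequence gives, for every $i$, a displacement $v$ of $A_\infty$ with

$$s_x(v)^2=\langle b-a,\Sigma_i(b-a)\rangle\quad\text{on every facet.}\tag{5}$$

Also $Q_0\ge0$ and $\kappa\to0$. So the form $H$ of $A_\infty$ is nonnegative on finitely supported displacements.

*Step 4: the facets cover a hyperplane.* Take a Voronoi face of $A_\infty$ of codimension 2, and a point $x$ in it. Let $a_1,\dots,a_p$ be the centers around it in cyclic order, and put $d_j=a_{j+1}-a_j$, with indices mod $p$. With this orientation, the values $s_x(v)$ on the $p$ facets telescope to zero. By (5), for each $i$ there are signs with

$$\sum_j\pm\langle d_j,\Sigma_id_j\rangle^{1/2}=0 .$$

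By density and analyticity, one choice of signs works for all $\Sigma$. Letting $\Sigma\to uu^{\mathsf T}$ gives $\sum_j\pm|\langle d_j,u\rangle|=0$ for all $u$. The kinks of this function must cancel, so each $d_j$ is parallel to another one.

In other words, every facet continues across each of its codimension-2 faces as another facet in the same hyperplane. Faces of lower dimension cannot disconnect a hyperplane. So some hyperplane $\Pi$ is a union of facets.

*Step 5: sliding along the hyperplane.* Let $u$ be a unit vector parallel to $\Pi$. Let $\chi$ be a radial cutoff at a large scale $t$, centered on $\Pi$. Set $v_a=\pm\chi(a)u$ according to the side of $\Pi$ containing $a$. The two centers of a facet in $\Pi$ are mirror images. On such a facet $s_x(\chi u)=0$, while $s_x(v)=\pm2\chi(a)\langle x-a,u\rangle$. By (2) and regularity,

$$H(v)=H(\chi u)-4\int_\Pi\chi(a)^2\langle x-a,u\rangle^2d\nu\le Ct^{d-2}-ct^{d-1}<0,$$

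which contradicts Step 3. □

We now fix $\ell$, $A$, $\vartheta$, $B$, $w$ and $Z$ as in Lemmas 6, 8 and 9.

### 2.3 Gadgets

For a field $h$ and a function $y$ on the facets, let

$$\Phi_h(y)=\frac{\langle y,y\rangle}{4\beta}-\langle y,Gy\rangle-2\langle y,h\rangle .$$

We will encode the graph in the minimum of $\Phi_h$ over a box $|y|\le|z|$.

**Definition 10.** *A* pattern *is a bounded, piecewise continuous function $z$ on the facets, supported on finitely many polytopes and bounded away from zero on them. It is* $\alpha$-rigid *if all $y$ with $|y|\le|z|$ satisfy*

$$\Phi_0(y)-\Phi_0(z)\ge4\alpha\min(\|y-z\|_1,\|y+z\|_1).$$

*The* coupling *of two patterns is $\langle z,Gz'\rangle$.*

If $z$ is $\alpha$-rigid and $|h|\le\alpha$ on its support, every minimizer of $\Phi_h$ in the box is $z$ or $-z$. A rigid pattern therefore acts as an Ising spin.

Each vector of $Z$ yields such a pattern after truncation. For a small constant $\xi$, call $\zeta\in Z\setminus\{0\}$ *$t$-large* if, on each facet of $B$, the affine function $G\zeta=\zeta/w$ either vanishes or reaches absolute value $t/\xi$. In that case $\{0<|G\zeta|<t\}$ has measure $O(\xi)$ in $B$. So $\Omega=\{x\in B:|G\zeta|\ge t\}$ covers at least half of each facet on which $\zeta$ does not vanish.

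**Lemma 11.** *Let $\xi$ be small enough and let $\zeta$ be $t$-large. Then $z=\zeta1_\Omega+p$ is $\xi t$-rigid for every piecewise continuous $p$ supported on $\Omega$ with $|p|\le\xi t$.*

*Proof.* The constants in this proof do not depend on $\xi$. We have $\|z-\zeta\|_1\le C\xi t$ and $\|z-\zeta\|_2\le Ct\le C\xi\|z\|_2$. On $\Omega$ we have $|z|\ge ct$, and $|Tz|=|T(z-\zeta)|\le C\xi t$.

Take $|y|\le|z|$, and put $u=y-z$ and $u'=y+z$. By symmetry assume $\|u\|_2\le\|u'\|_2$, which gives $\|u'\|_2\ge\|z\|_2$. Then

$$\Phi_0(y)-\Phi_0(z)=S+2\langle Tz,u\rangle,\qquad S=\langle u,Tu\rangle+\int\Big(\frac1w-\frac1{4\beta}\Big)|uu'|\,d\nu .$$

The weight in the last integral is at least $1/(28\beta)$.

We claim that $S\ge c\|u\|_2^2$. Since $G$ has finite rank on $B$, we have $\langle u,Tu\rangle\ge c\operatorname{dist}(u,Z)^2$. This proves the claim unless $\operatorname{dist}(u,Z)\le c_1\|u\|_2$ for a small constant $c_1$. In that case also $\operatorname{dist}(u',Z)\le(c_1+C\xi)\|u'\|_2$. Lemma 9(b) and compactness then give $\int|uu'|\ge c\|u\|_2\|u'\|_2$, and the claim follows.

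On $\Omega$ we have $|u|+|u'|=2|z|\ge ct$. Hence $t\|u\|_1\le C\int(u^2+|uu'|)\le CS$. Therefore $\Phi_0(y)-\Phi_0(z)\ge(c-C\xi)t\|u\|_1\ge4\xi t\|u\|_1$. □

Take a nonzero $\zeta_*\in Z$, to be specified below. Let $B_*$ be the union of the facets on which it does not vanish. Let $z_*=\zeta_*1_{\Omega_*}$ be its truncation for some small $t$, and let $\alpha=\xi t$. For $\gamma\in\Gamma$ write

$$\|h\|_\gamma=\sup_{B_*+\gamma}|h|,\qquad g(\gamma)=\sup_{B_*\times(B_*+\gamma)}|G|.$$

Suppose $\Omega$ covers half of each facet of $B_*$. Then the functions $p=1_\Omega\cdot(\text{field})$ represent all linear functionals on fields over $B_*$, with uniformly equivalent norms. This has two consequences.

- **(P1)** For every field $h$, some such $p$ with $|p|\le1$ has $\langle p,h\rangle\ge c\|h\|_0$.
- **(P2)** For any set of vectors $\gamma$, some such $p$ with $|p|\le1$ has $\sum_\gamma\|Gp\|_\gamma\ge c\sum_\gamma g(\gamma)$. To see this, take the best element of a basis.

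We now chain patterns into *rods*. An *adjustment* changes a pattern by at most a constant $\alpha_0>0$ on its support.

**Lemma 12.** *For small $\alpha_0$, every $e\in\{e_1,e_2\}$ and every integer $q_0\ge1$, there are a multiple $q$ of $q_0$, a number $\alpha_1>0$, and patterns $z_j$ supported on $\Omega_*+jqe$, of period 4 up to translation, with the following property. Let $z$ be a sum of finitely many consecutive $z_j$, each possibly adjusted. If $\sum_j\|h\|_{jqe}\le\alpha_1$, summed over these $j$, then every minimizer of $\Phi_h$ on $|y|\le|z|$ is $\pm z$.*

*Proof.* For every $q$ there are patterns $z',z''$ within $\alpha/2$ of $z_*$ such that each has coupling at least $c\,g(qe)$ in absolute value with the translate of the other by $qe$. Indeed, for any nonzero bilinear form, the product of these two couplings is a nonzero polynomial in the moments of $z'$ and $z''$. Compactness of the unit sphere of bilinear forms makes $c$ independent of $q$.

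Alternate translates of $z'$ and $z''$, with signs that make consecutive couplings positive. For small $\alpha_0$ these couplings stay above $c\,g(qe)/2$ after adjustments.

By Lemma 8, $g(qe)>0$ for all $q\ge1$. Fix a large exponent $s$. Among the multiples of $q_0$ above a large threshold, choose $q$ to maximize $q^sg(qe)$. Then $g(jqe)\le j^{-s}g(qe)$ for all $j\ge1$. Since $q$ is large, the supports are disjoint, and the rest of the rod creates a field of at most $\alpha/2$ on each of them. If $\alpha_1\le\alpha/2$, every minimizer therefore has the form $\sum\sigma_jz_j$ with $\sigma_j=\pm1$.

Relative to constant signs, each index $j$ with $\sigma_j\ne\sigma_{j+1}$ raises $\Phi_0$ by at least $(2c-C\sum_{i\ge2}i^{1-s})\,g(qe)\ge c\,g(qe)$. The field $h$ can repay at most $C\alpha_1$ in total, which is smaller if $\alpha_1$ is small. □

Call $e_1$ horizontal and $e_2$ vertical. We write $q'$ and $q$ for the steps of horizontal and vertical rods, and use a common $\alpha_1$.

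We now specify $\zeta_*$. First try a vector of $Z$ for which $B_*$ is maximal. There are two cases.

- **Case I.** No nonzero $\zeta\in Z$ has $\|G\zeta\|_{jqe_2}=0$ for all large $j$. We keep this choice.
- **Case II.** Some nonzero $\zeta\in Z$ does. We make it the new $\zeta_*$ and rebuild the rods, taking the new $q$ to be a multiple of the old one. Then $\|G\zeta_*\|_{jqe_2}=0$ for all large $j$.

Consider the half-infinite vertical rod with indices $j\ge j_0$. For a function $z$ on $B_*$, let $\lambda(z)$ be its coupling with the unadjusted rod, and let $\|z\|_\uparrow=\sum_{j\ge j_0}\|Gz\|_{jqe_2}$. Both are at most $o(1)\|z\|_1$ as $j_0\to\infty$. The next lemma gives a pattern whose field reaches the rod but has almost no net effect on it.

**Lemma 13.** *Let $\Lambda,\delta>0$. For every large $j_0$ there is a pattern $z^\circ$ on $B_*$, covering half of each facet, with the following property. For every piecewise continuous $p$ on its support with $|p|\le\Lambda$, the pattern $z=z^\circ+p$ is $\Lambda$-rigid and satisfies*

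$$|\lambda(z)|\le\delta,\qquad\alpha_1/4\le\|z\|_\uparrow\le\alpha_1/2 .$$

*Proof.* In Case I, $\|\cdot\|_\uparrow$ is a norm on the plane $Z$. Choose $\zeta\in Z$ with $\lambda(\zeta)=0$ and $\|\zeta\|_\uparrow=\alpha_1/3$. Let $t=\Lambda/\xi$. Let $\zeta'$ be a multiple of $\zeta_*$, independent of $j_0$, for which $|G\zeta'|$ reaches $2t/\xi$ on every facet of $B_*$. On any one facet, $|G(\zeta+i\zeta')|$ stays below $t/\xi$ for at most one integer $i$. So some bounded $i$ avoids this on all facets. Let $z^\circ$ be the truncation of $\zeta+i\zeta'$. Lemma 11 gives rigidity, and $\|z-\zeta\|_1=O(\Lambda)$ gives the two estimates for large $j_0$.

In Case II, $\|\zeta_*\|_\uparrow=0$. Take a facet $f$ of $B_*$. The affine functions on $f\cap\Omega_*$ form a space of dimension $d\ge2$, on which $\|\cdot\|_\uparrow$ is a norm by Lemma 8. Choose $p_0$ in it with $\lambda(p_0)=0$ and $\|p_0\|_\uparrow=\alpha_1/3$. Let $t=(\Lambda+\sup|p_0|)/\xi$. Let $z^\circ$ be $p_0$ plus the truncation at level $t$ of a very large multiple of $\zeta_*$. As the multiple grows, the part removed by truncation tends to zero in $L^1$. Lemma 11 again gives the result. □

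**Lemma 14.** *There are $\Lambda$ and $j_0$ such that the following holds for infinitely many $i$. Place an infinite horizontal rod at height $-ie_2$. Then there is a $\Lambda$-rigid pattern $z$ on $B_*$, called the* switch*, and there are finitely many adjustments of the two rods, such that*

*(a) the couplings $\lambda_1$ (switch and vertical rod), $\lambda_2$ (switch and horizontal rod) and $\lambda_3$ (the two rods) satisfy $\min(|\lambda_1|,|\lambda_2|)>|\lambda_3|$;*

*(b) $\lambda_1\lambda_2$ has whichever sign we choose;*

*(c) $z$ is bounded independently of $i$, $\|z\|_\uparrow\le\alpha_1/2$, and every $y$ in the box of the vertical rod has $\|Gy\|_0\le\Lambda/2$.*

*Proof.* Let $D(i)=\sum_jg(jq'e_1-ie_2)$. This is positive and decays exponentially. So for a small $c>0$, infinitely many $i$ satisfy $D(i+n)\le e^{-cn}D(i)$ for all $n\ge0$. For these $i$ and any adjustments, $|\lambda_3|\le C_1D(i)$, where $C_1$ is independent of $\Lambda$ and $j_0$.

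Take $z^\circ$ from Lemma 13. By (P2), some $p$ with $|p|\le\Lambda$ creates a field of total size at least $c\Lambda D(i)$ on the horizontal rod. The same is then true of one of $z^\circ\pm p$, which we take as $z$. By (P1), finitely many adjustments of that rod achieve $|\lambda_2|\ge c_2\Lambda D(i)$, with $c_2$ independent of $\Lambda$ and $j_0$. We fix $\Lambda>C_1/c_2$.

By (P1) again, finitely many adjustments of the vertical rod move $\lambda_1$ away from $\lambda(z)$ by at least $c_3\alpha_1$, in either direction. We fix $\delta=c_3\alpha_1/2$, and then a large $j_0$. Now $\lambda_1$ can be given either sign with $|\lambda_1|\ge\delta$. This exceeds $C_1D(i)$ for large $i$. Part (c) follows from Lemma 13 and the decay of $G$. □

**Lemma 15.** *There is a constant $J>0$ with the following property. From a planar graph with $m$ vertices and maximum degree 3, one can compute in polynomial time a pattern $z$, a field $h$ and a number $C_0$ such that*

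$$\min_{|y|\le|z|}\Phi_h(y)=C_0-2J\cdot\mathrm{ind}+o(1),$$

*where $\mathrm{ind}$ is the independence number. Both $z$ and $h$ are bounded by a constant and supported in a cube of side $m^{O(1)}$.*

*Proof.* Draw the vertices as disjoint horizontal segments, and the edges as vertical segments that join their two vertices and meet no others [16]. By slightly extending the former and shifting the latter, we make the edges occupy distinct columns and end at interior points. Scale the drawing so that unrelated features are at least $m$ periods apart, heights are multiples of $4qe_2$, and columns are multiples of $4q'e_1$.

Replace every segment by a rod. At the lower end of each edge use the configuration of Lemma 14, with a large constant $i$. At the upper end stop the vertical rod a large constant number $i'$ of periods below the horizontal rod, where $4q$ divides $i+i'$. All lower junctions are then identical, and so are all upper ones. Let $\lambda_4$ be the coupling at an upper junction, computed for infinitely long rods. By Lemma 8 we can make it nonzero by adjusting the two facing patterns. It tends to zero as $i'$ grows.

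Consider a minimizer. The field $h$, chosen below, will be $O(|\lambda_4|)$ on one block of each horizontal rod and zero elsewhere. By Lemma 14(c), each switch feels a field smaller than $\Lambda$, so it is in one of its two states. Given this, each rod feels a total field smaller than $\alpha_1$, so it too is in one of its two states.

Let $\sigma_u,\sigma_v,\sigma,\sigma'$ be the signs of the upper rod, lower rod, vertical rod and switch of an edge. Up to terms that are independent of the signs or exponentially small in $m$, the edge contributes

$$-2(\lambda_1\sigma\sigma'+\lambda_2\sigma'\sigma_v+\lambda_3\sigma\sigma_v+\lambda_4\sigma\sigma_u).$$

Minimizing over $\sigma'$ leaves a coupling $\lambda_5=\operatorname{sgn}(\lambda_1\lambda_2)\min(|\lambda_1|,|\lambda_2|)+\lambda_3$ between $\sigma$ and $\sigma_v$. By Lemma 14(a) and (b) we can arrange $\lambda_4\lambda_5<0$. Minimizing over $\sigma$ then leaves a constant plus $J\sigma_u\sigma_v$, where $J=2\min(|\lambda_4|,|\lambda_5|)>0$.

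Choose $h$ to contribute $J(\deg v-1)\sigma_v$ for each vertex $v$. Up to a constant, the total is

$$J\sum_{uv}(1+\sigma_u)(1+\sigma_v)-J\sum_v(1+\sigma_v).$$

Each vertex with $\sigma_v=1$ gains $2J$, and each edge between two such vertices loses $4J$. The minimum is therefore $-2J\cdot\mathrm{ind}$.

It remains to make the construction effective. Up to translation it uses finitely many patterns, none depending on the graph. It follows from Definition 10 that the rigidity constant changes only slightly if we change $G$ slightly, remove a set of small measure from the support, or multiply the pattern by a function uniformly close to 1. All other inequalities above have slack, and $G$ decays uniformly. So we may replace the patterns by step functions, and round $\vartheta$, using rational data in algebraic coordinates on the facets. These data and $A$ are built into the reduction. Finally, $J$ and $C_0$ are sums of couplings, which the Neumann series computes to any inverse polynomial accuracy. □

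### 2.4 Back to clustering

For a density $\rho$ and a nonempty set $X$, define

$$I_N(X)=\int_{[0,N)^d}\rho F_X+\mu\,|X\cap[0,N)^d|,\qquad k_N=|A\cap[0,N)^d| .$$

**Lemma 16.** *From an instance of Planar Independent Set one can compute in polynomial time an integer $L\le m^{O(1)}$, an $L\mathbb Z^d$-periodic density $\rho$ with $|\rho-1|\le\eta/8$, and numbers $I_0$ and $\Delta\ge m^{-O(1)}$, such that the following hold for every multiple $N$ of $L$.*

*(a) For a yes-instance, some $X\subset[0,N)^d$ with $|X|=k_N$ has $I_N(X)\le I_0N^d+CN^{d-1}$.*

*(b) For a no-instance, every finite $X\subset\mathbb R^d$ has $I_N(X)\ge(I_0+\Delta)N^d-CN^{d-1}$.*

*The density is piecewise polynomial, and its integrals over boxes can be computed to any inverse polynomial accuracy.*

*Proof.* We first treat one copy of the construction. Take $z,h$ from Lemma 15. Let $U$ consist of the facets in a cube of polynomial size that contains their supports with margin $m$. For $x\in U$ put

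$$\Psi_x(t)=(2\beta+\vartheta(x))\,t^2+\min_{|y|\le|z(x)|}\Big(\frac{y^2}{4\beta}-2y\,(t+h(x))\Big).$$

The second term is $O(1+|t|)$, has bounded slope, and has second derivative in $[-8\beta,0]$. Minimizing first over $v$ gives

$$\min_v\Big(Q_0(v)+\int_U\Psi_x(s_x(v))\,d\nu\Big)=\min_{|y|\le|z|}\Phi_h(y)+o(1).\tag{6}$$

The error arises because the term $(2\beta+\vartheta)s_x^2$ is absent outside $U$. By the resolvent identity, this changes $G$ on the support of $z$ by an amount exponentially small in $m$.

Let $\chi:\mathbb R\to[0,1]$ be a fixed piecewise polynomial $C^2$ cutoff, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Replace $\Psi_x(t)$ by $\chi(t/t_0)\Psi_x(t)$. With or without the cutoff, the expression minimized in (6) is at least $c\|v\|^2-C\nu(U)(1+\|v\|)$. So for $t_0$ a large multiple of $\nu(U)$, the minimum is unchanged.

Apply Lemma 7(b) to $\psi_x(t)=\tau^2\chi(t/(\tau t_0))\Psi_x(t/\tau)$, where $\tau$ is small, and let $\varphi$ be the resulting function. Here $|\psi''|$ is at most an absolute constant times $\beta$, plus $O(1/t_0)$. So $|\rho_0+\varphi-1|\le\eta/8$ by the choice of $\beta$.

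Below, $K$ denotes polynomials in $m$ that do not depend on $\tau$, $L$ or $N$. By Lemmas 6 and 7, every regular modification has

$$E_{\rho_0+\varphi}(X)\ge c\,\mathrm{dev}(X)-K\tau^2 .$$

If $\tau$ is a small enough inverse polynomial, every regular modification of nonpositive energy is therefore of the form $A+\tau v$ with $\|v\|\le K$. Lemma 7 applies to it with error $K\tau^3$. By (6), the infimum of $E_{\rho_0+\varphi}$ is

$$E^*=\tau^2\big(C_0'-2J\cdot\mathrm{ind}+o(1)\big),\qquad C_0'=C_0-\int_U\Psi_x(0)\,d\nu .$$

Now we repeat the construction, so that the signal outweighs the boundary of the cube. Let $L$ be a large multiple of $2\ell$. Let $\rho$ be $\rho_0$ plus a translate of $\varphi$ at the center of each cube of the grid $L\mathbb Z^d$. Let $\rho'$ retain only the $n=(N/L)^d$ copies in $[0,N)^d$.

A regular modification with $E_{\rho'}(X)\le0$ has $\mathrm{dev}(X)\le nK\tau^2$. Cut it along the boundaries of cubes around the copies, with a common half-side chosen at random in $[L/4,L/3]$. By Lemma 5 the expected loss is at most $nK\tau^2/L$. Each inner piece has energy at least $E^*$, and the outer piece has nonnegative energy by Lemma 6. For a large enough polynomial $L$ we obtain

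$$\inf E_{\rho'}\ge n\,(E^*-o(\tau^2)).$$

Conversely, cut a nearly optimal modification for one copy in the same way, and repeat its inner piece. This achieves energy at most $n(E^*+o(\tau^2))$ without changing the number of centers. Dropping the centers outside $[0,N)^d$ then raises $I_N$ by $O(N^{d-1})$.

Finally, take any finite $X$. Keep its points in $[0,N)^d$, and add the points of $A$ that lie outside this cube or within $2R$ of its boundary. For points deeper than $2R$ in the cube, the added centers are at least as good as the discarded ones. The resulting modification $X'$ therefore has $E_{\rho'}(X')\le I_N(X)-I_N(A)+CN^{d-1}$.

Both claims now hold with $\Delta\approx J\tau^2/L^d$ and $I_0\approx\big(I_L(A)+\tau^2(C_0'-2Jm_0+J/2)\big)/L^d$, each computed to within $o(\tau^2/L^d)$. □

*Proof of Theorem 2.* Apply Lemma 16 with $k=k_N=\Theta(N^d)$. The optimal cost for the density $\rho$ on $[0,N)^d$ is $\Theta(N^d)$. It is at most $I_0N^d-\mu k+CN^{d-1}$ for a yes-instance, and at least $(I_0+\Delta)N^d-\mu k-CN^{d-1}$ for a no-instance. If $N$ is a large enough polynomial in $m$, the relative gap is $\Omega(\Delta)$ and exceeds $3k^{-\epsilon}$.

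Divide the cube into $M^d$ equal subcubes. Give the center of each a rational approximation to the average of $\rho$ on it as its weight. By (1), a large enough polynomial $M$ changes all costs by a factor $1+o(k^{-\epsilon})$, apart from a common scaling. □

We end with the average-case statement. Part (b) uses unary languages, the device that Gottesman and Irani [11] applied to a fixed Hamiltonian.

*Proof of Theorem 3.* We need two published facts about a distribution $P'$ with a finite moment of order greater than 2.

- Its optimal cost satisfies $\mathrm{OPT}_k(P')=O(k^{-2/d})$ [12, Section 6].
- Its empirical measure $P'_n$ satisfies $\mathbb E\,W_2(P'_n,P')^2=O(n^{-c})$ for some $c>0$ [8, Theorem 1].

Both bounds are uniform over the $\eta$-perturbations of $P$. Also $\mathrm{OPT}_k(P')=\Omega(k^{-2/d})$, since the density is bounded below on a cube. By (1), for large $a$ and $k$, an algorithm that $(\epsilon,a)$-solves $P'$ returns a $(1+2k^{-\epsilon})$-approximation for $P'$ itself with probability at least $0.6$.

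Fix an open cube $O$ on which the density of $P$ is positive and varies by a factor of at most $1+\eta/8$. To *plant* an instance in a dyadic cube $S$ in the middle half of $O$, identify $S$ with $[0,N)^d$ and redistribute the mass $P(S)$ in proportion to the density $\rho$ of Lemma 16. Planting in any number of disjoint cubes gives an $\eta$-perturbation $P'$. We sample it by sampling $P$ and redrawing the points that fall in a planted cube.

Suppose an algorithm $(\epsilon,a)$-solves $P'$, and that $S$ has side $m^{-O(1)}$. We show how to decide the instance planted in $S$. Rescale space and mass so that $S=[0,N)^d$ and the density on $S$ is exactly $\rho$. Let $k^*$ minimize $\mathrm{OPT}_k+\mu k$. By the bounds above, $N^d/K\le k^*\le KN^d$ and $\mathrm{OPT}_{k^*}\le KN^d$, where $K$ again denotes polynomials in $m$ independent of $N$.

Run the algorithm for every $k\le KN^d$. Evaluate $I_N$ numerically on each output, and accept if some value is below $(I_0+\Delta/2)N^d$. For large $N$, Lemma 16(b) shows that a no-instance is never accepted.

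Now consider a yes-instance. With probability above $1/2$, the output $X$ for $k^*$ has energy within $KN^{d-d\epsilon}$ of the minimum over sets of all sizes. Replace $X\cap S$ by the set from Lemma 16(a), and add the integer points within $2\sqrt d$ of $\partial S$. No point farther than $\sqrt d$ from $S$ is served worse than before. The added centers and the remaining layer around $S$ contribute $O(N^{d-1})$. Comparing the two energies gives

$$I_N(X)\le I_0N^d+CN^{d-1}+KN^{d-d\epsilon}.$$

So we accept, provided $N$ is a large enough polynomial in $m$.

Planting the given instance in one fixed cube proves (a).

For (b), take the unary encoding of a language that is complete for nondeterministic time $2^{O(n)}$ under linear-size reductions. This unary language is in NP. If it is in RP, padding gives NEXP = REXP [5]. Reduce each word $1^j$ to an instance of Planar Independent Set with $j\le m\le O(j^{O(1)})$. Choose disjoint dyadic cubes $S_j$ of side $\Theta(j^{-2})$ in the middle half of $O$. Plant the $j$-th instance in $S_j$, for all $j$ at once, and call the result $P^*$.

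This distribution is samplable. At mesh $2^{-b}$, only the cubes with $j\le2^{O(b)}$ affect the outcome, since every smaller cube lies inside one mesh cell and keeps its mass. If a polynomial-time algorithm $(\epsilon,a)$-solves $P^*$, the procedure above, applied to $S_j$, decides $1^j$ in time polynomial in $j$ with one-sided error. □
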